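# Weak stratification has a nearly quadratic cost when inputs may be undefined

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level mappings describe both the well-founded semantics and weak stratification, by conditions which differ only in their treatment of false atoms. We measure this difference by program size. We consider finite propositional programs with a goal atom and with input atoms which may be undefined. For every $\varepsilon>0$ we construct programs of size $N$ with the following property: every program which makes the goal true on the same inputs under the well-founded semantics, and which is weakly stratified on these inputs, has size at least $N^{2-\varepsilon}$. That program may use auxiliary atoms, and it may have a different stratification for each input. Our notion of weak stratification relaxes condition (WS) of Hitzler and Wendt by allowing undefined atoms to receive levels. Size $O(N^2)$ always suffices, so the exponent is optimal.

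## 1 Introduction

Stratification makes negation harmless by evaluating an atom before its negation is used. In its original form (Apt et al. 1988), the order of evaluation is read off the program text. Weak stratification (Przymusinska and Przymusinski 1990) is more flexible: clauses are discarded as truth values become known, and only the remaining dependencies have to be ordered. The strata therefore depend on the data. The well-founded semantics (Van Gelder et al. 1991) imposes no restriction on dependencies at all.

Hitzler and Wendt (2005) expressed these ideas as conditions on level mappings. Their condition (WF) characterizes the well-founded model, and their condition (WS) expresses weak stratification. The two differ on clauses of a false atom which are not refuted at a lower level. For such a clause, (WF) bounds the level of *one* false positive body atom, whereas (WS) bounds the levels of *all* body atoms. From this comparison they concluded that the well-founded semantics is the better realization of stratification.

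The comparison keeps the program fixed. It leaves open whether a modest rewriting, with auxiliary atoms, lets weak stratification reach the same conclusions. We show that this is impossible when inputs may be undefined, as happens when a program is one module of a larger one. The size of the program must then be almost squared, even for a generous relaxation of (WS). Squaring always suffices, and does so with a fixed stratification. In the worst case, then, choosing the strata after seeing the input does not improve the exponent.

The main obstacle is that there is no single stratification to argue against. We therefore play two accepted inputs against each other. The stratification belonging to the first input is forced to cover parts of the program which only the second input needs. It knows nothing about the order in which the second input uses these parts, and a small program cannot provide for all orders.

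Section 2 fixes notation, and Section 3 states the results. The hard programs are constructed in Section 4. Section 5 makes level mappings depend on only a few bits of the input, and Section 6 proves the lower bound. Sections 7 and 8 discuss earlier work and open questions.

## 2 Preliminaries and Notation

A *program* is a finite set of propositional clauses $A\gets A_1,\dots,A_k,\neg B_1,\dots,\neg B_{k'}$. Its *size* is its number of atom occurrences. An *interpretation* is a consistent set of literals, and an atom is *defined* in it if it is true or false.

A set $U$ of atoms is *unfounded* with respect to $I$ if every clause with head in $U$ has a body literal false in $I$ or a positive body atom in $U$. In the well-founded model $\mathrm{WF}(P)$, an atom is true exactly if one of its clauses has a true body, and the false atoms form the greatest unfounded set.

Let $\mathrm{GL}_P(X)$ be the least model of the Gelfond–Lifschitz reduct $P/X$. The set $L$ of true atoms of $\mathrm{WF}(P)$ is the least fixed point of $\mathrm{GL}_P^2$. The set $G$ of non-false atoms satisfies $G=\mathrm{GL}_P(L)$ and $L=\mathrm{GL}_P(G)$ (Van Gelder 1993).

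A *level mapping* is a partial mapping $l$ from atoms to natural numbers, with $l(\neg A)=l(A)$. An inequality between levels asserts that both levels exist.

**Theorem 2.1** (Hitzler and Wendt 2005, Theorem 5.2). *$\mathrm{WF}(P)$ is the greatest model $I$ of $P$ admitting a level mapping $l$ on the atoms defined in $I$ such that the following hold.*

- *(WFi) Each true atom $A$ has a clause whose body literals are true and have levels below $l(A)$.*
- *(WFii) Each clause of a false atom $A$ has a false positive body atom of level at most $l(A)$, or a false negative body literal of level below $l(A)$.*

We use two further known facts.

- Among more than $j!\,\rho^j$ distinct $j$-element sets there is a *sunflower* of $\rho$ sets, that is, a family whose pairwise intersections all equal one *kernel* (Erdős and Rado 1960).
- The *Beneš graph* has $2k+1$ columns of $2^k$ vertices, and each vertex outside the last column has two edges into the next column. Every bijection from the first column to the last is realized by vertex-disjoint paths, which then cover all vertices (Beneš 1964; see Leighton 1992).

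**Lemma 2.2.** *Draw a uniformly random sequence of $k$ distinct letters from an alphabet of size $a$. Each of the following events has probability at most $2^{-k}$.*

*(a) All its letters lie in a given set of at most $a/2$ letters.*

*(b) It is a subsequence of a given word of length at most $ka/15$.*

*Proof.* Part (a) is clear. In (b), the word has at most $(ea/15)^k$ subsequences of length $k$. There are at least $(a/e)^k$ sequences, and $e^2/15<1/2$. ∎

## 3 Weak Stratification with Undefined Inputs

A *program with inputs* is a program $Q$ together with a set $E$ of atoms which head no clause, and an atom $\mathit{goal}\notin E$. For $F\subseteq E$ put
$$Q[F]=Q\cup\{e\gets\neg e\mid e\in E\setminus F\}.$$
Thus the inputs in $F$ are false and the others are undefined. We say that $Q$ *accepts* $F$ if $\mathit{goal}\in\mathrm{WF}(Q[F])$. The lower bound will not need true inputs.

**Definition 3.1.** Let $M=\mathrm{WF}(Q[F])$. We call $Q$ *weakly stratified at $F$* if there is a level mapping $l$ with $\mathit{goal}\in\mathrm{dom}(l)$ such that each $A\in\mathrm{dom}(l)\setminus E$ satisfies one of the following conditions.

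- (OSi) Some clause with head $A$ has all its body literals true in $M$, with levels below $l(A)$.
- (OSii) Each clause $A\gets A_1,\dots,A_k,\neg B_1,\dots,\neg B_{k'}$ satisfies one of the following.
  - (OSiia) Some body literal is false in $M$ and has level below $l(A)$.
  - (OSiib) $l(A)\ge l(A_i)$ for all $i$, and $l(A)>l(B_j)$ for all $j$.

Condition (WS) demands in addition that every atom with a level be defined, that true atoms satisfy (OSi), and that (OSiib) come with a false positive body atom. Models satisfying (WS) are contained in $M$ by Theorem 2.1. Hence $Q$ is weakly stratified at $F$ whenever such a model of $Q[F]$ contains the goal, and in particular whenever the Fitting model does. A stratified program is weakly stratified at every $F$, by (OSiib).

**Example 3.2.** For $1\le i,j\le k$ take inputs $e_{ij},f_{ij}$ and the clauses
$$a_i\gets e_{ij},a_j\qquad a_i\gets f_{ij},\neg b_j\qquad b_j\gets\neg a_j\qquad \mathit{goal}\gets\neg a_1 .$$
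Read the inputs outside $F$ as edges. The program accepts $F$ exactly if no cycle through an $f$-edge is reachable from vertex 1. It is then weakly stratified at $F$, with levels following the strongly connected components of the reachable graph. These components and their order vary with $F$. The program is not stratified, and its Fitting model misses the goal if an $e$-cycle is reachable.

**Example 3.3.** We work with level mappings because the construction of the weakly perfect model halts as soon as its bottom layer contains a negation. For $\{q\gets,\ p\gets\neg p\}$, Definition 6.2 of Hitzler and Wendt returns $\emptyset$, although $\{q\}$ is a model satisfying (WS). So their Theorem 6.4 does not hold as stated for partial models. We do not use that theorem.

**Theorem 3.4.** *For every $\varepsilon>0$ there are programs $P$ with inputs, of arbitrarily large size $N$, with the following property. If a program $Q$ with the same inputs accepts the same sets as $P$, and is weakly stratified at each of them, then $Q$ has size at least $N^{2-\varepsilon}$.*

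The proof occupies Sections 4 to 6. The matching upper bound is the familiar unrolling of the alternating fixed point.

**Proposition 3.5.** *For every program $P$ with inputs, of size $N$, some stratified program of size $O(N^2)$ accepts the same sets.*

*Proof.* Take copies $A^0,\dots,A^{2N}$ of each non-input atom, and put $e^k=e$ for inputs. For $1\le k\le 2N$, copy every clause with superscript $k-1$ on negated atoms and $k$ elsewhere. The result is stratified.

Given $F$, let $L^k$ and $G^k$ consist of the atoms whose $k$-th copy is true, respectively non-false. Then $L^0=\emptyset$, $G^k=\mathrm{GL}_{P[F]}(L^{k-1})$ and $L^k=\mathrm{GL}_{P[F]}(G^{k-1})$. So $L^{2N}$ is the least fixed point of $\mathrm{GL}^2_{P[F]}$, and $\mathit{goal}^{2N}$ serves as the new goal. ∎

## 4 The Hard Programs

Assume $\varepsilon\le1$, fix an integer $K\ge200/\varepsilon$, and put
$$w=12K,\qquad W=13K,\qquad h=3^{w^2}.$$
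Let $n$ be a large power of two, and let $m=\lceil n^{30/K}\rceil$. Implied constants may depend on $K$. *Polylogarithmic* means at most $(\log n)^{O(1)}$.

### 4.1 The graph and the program

We build a directed graph from components, each with an entry and an exit vertex. A *corridor* is a path with $(w+1)h$ vertices.

The *switchboard* over components $G_1,\dots,G_a$, where $a+1$ is a power of two, is formed from a Beneš graph with rows $0,\dots,a$. For $i\ge1$, add an edge from the last vertex of row $i$ to the entry of $G_i$, and one from the exit of $G_i$ to the first vertex of row $i$. The first and last vertices of row 0 are the entry and the exit. For each order of the components, we fix a path from entry to exit which passes through them in that order and covers the Beneš graph.

A *gadget of scale $j$* consists of a corridor, then a switchboard over $2^{j+1}-1$ corridors called *rooms*, and then another corridor. The graph $\Gamma$ consists of three parts, joined in sequence by single edges:

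1. a vertex called the *root*;
2. a gadget $T_0$ with $n-1$ rooms;
3. a switchboard over $n$ corridors called *posts* and $n-1$ *lower* gadgets, of which $n/2^{j+1}$ have scale $j$, for $0\le j<\log_2 n$.

The first two parts form the *top*. The exit of the third is the *end*. The root and the vertices of gadgets are *inner*, and all other vertices are *outer*. The successors of a vertex are either all inner or all outer. There are $O(n\log^2n)$ edges.

A *variable* is a pair $(v,i)$ with $v\in\Gamma$ and $i\in\mathbb Z_h$. Each variable has $m$ copies, called its *sites*. A *rule* on an edge $v\to u$ is a triple $c=(x;x',x'')$ of sites of $(v,i)$, $(u,i)$ and $(u,i+1)$, with head $x$ and body $x',x''$. *Root sites* are the sites of $(\text{root},0)$, and *end sites* are all sites on the end.

The program $P$ has the following clauses, with the atoms $e_c$ and $e_x$ as inputs.
$$
\begin{array}{ll}
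x\gets e_c,x',x'' & \text{for rules } c=(x;x',x'') \text{ with inner body},\\
x\gets\neg\bar x,\quad \bar x\gets\neg e_c,\neg x',\neg x'' & \text{for rules } c=(x;x',x'') \text{ with outer body},\\
x\gets e_x & \text{for end sites } x,\\
p\gets e_x,x & \text{for root sites } x,\\
\mathit{goal}\gets\neg p.
\end{array}
$$
Its size is $N=O(n^{1+90/K}\log^2n)$.

### 4.2 Accepted and rejected inputs

An *accepting scheme* $\eta$ orders the third part as post 1, slot 1, post 2, …, slot $n-1$, post $n$. Slot $q$ holds a gadget of scale $j$, where $2^j$ is the largest power of two dividing $q$. The scheme also chooses a set $\mu(\eta)$ containing one site of each outer variable.

A *rejecting scheme* $\xi$ orders the rooms of each gadget. It also chooses a set $\mu(\xi)$ containing one site of each inner variable.

Together, $\xi$ and $\eta$ determine a Hamiltonian path from the root to the end, their *route*. Its edges into outer vertices depend only on $\eta$, and its edges into inner vertices only on $\xi$.

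Let $y$ assign bits to the inner sites. The pair $(\eta,y)$ *claims* the sites in $\mu(\eta)\cup y^{-1}(0)$. The set $F^+(\eta,y)$ consists of:

- $e_c$, if $c$ has inner body, a claimed head and two unclaimed body sites;
- $e_c$, if $c$ has outer body, lies on the route and has three claimed sites;
- $e_x$, for claimed end sites and unclaimed root sites.

Let $z$ assign bits to the outer sites. The pair $(\xi,z)$ claims $\mu(\xi)\cup z^{-1}(0)$. The set $F^-(\xi,z)$ consists of all inputs *except*:

- $e_c$, if $c$ has inner body, lies on the route and has three claimed sites;
- $e_c$, if $c$ has outer body, a claimed head and two unclaimed body sites;
- $e_x$, for claimed end sites and claimed root sites.

**Lemma 4.1.** *(a) $P$ accepts every $F^+(\eta,y)$ and no $F^-(\xi,z)$.*

*(b) Let $e\in F^+(\eta,y)\setminus F^-(\xi,z)$. Then the sites of $e$ lie in $\mu(\xi)\cup\mu(\eta)$. Under $y\cup z$, the input $e$ belongs to a rule on the route with head 0 and body $1,1$, or to a root site with value 1, or to an end site with value 0.*

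*Proof.* (a) For $F^+$, we show that all claimed sites are false, working backwards along the route. This is clear at the end. If a claimed site $x$ has outer successors, the rule on the route with claimed body makes $\bar x$ true, so $x$ is false. If it has inner successors, each of its clauses contains a false input or a claimed site.

Thus, once the exit of a gadget has been treated, the claimed sites of that gadget and of the preceding vertex form an unfounded set. Finally $p$ is false and the goal is true.

For $F^-$, suppose that some claimed site $x$ is false. Choose it with least level in Theorem 2.1 and, subject to this, with the fewest consecutive inner vertices following it. It is not an end site. If it has inner successors, the rule on the route with claimed body has an undefined input. So a claimed body site is false with no greater level, contrary to the choice of $x$.

If $x$ has outer successors, then $\bar x$ is true. Some rule with head $x$ therefore has its input in $F^-$ and two false body sites of lower level. One of these is claimed, again a contradiction. Hence no claimed site is false, and the claimed root site prevents $p$ from being false.

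(b) A site is claimed by both pairs exactly if it lies in $\mu(\xi)\cup\mu(\eta)$ and has value 0. Now compare the two lists. ∎

### 4.3 Safe assignments

Fix a route $v_0,v_1,\dots$. The *closure* $\mathrm{cl}(B)$ of a set of variables is obtained by repeatedly adding $(v_t,i)$ when $(v_{t+1},i)$ and $(v_{t+1},i+1)$ are present. A set $S$ of outer variables is *sparse* if any $W+1$ consecutive vertices carry at most $K$ of its members.

**Lemma 4.2.** *Let $|B|\le w$ and let $S$ be sparse. Each member of $\mathrm{cl}(B\cup S)$ is derived within the $W$ consecutive vertices starting at its own. Moreover, $|\mathrm{cl}(B)|\le w^2$.*

*Proof.* Consider a maximal stretch of consecutive vertices which meet the closure. Counting from its last vertex, let the $k$-th vertex carry $c_k$ members of the closure and $b_k$ members of $B\cup S$. Then $c_0=b_0$, and $c_{k+1}\le c_k-1+b_{k+1}$ whenever $0<c_k<h$.

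Since $b_0+\dots+b_k\le W<h$ for $k\le W$, induction gives $c_k\le b_0+\dots+b_k-k$ for these $k$. So the stretch has at most $W$ vertices. If $S=\emptyset$, a stretch containing $b$ members of $B$ has at most $b$ vertices, each with at most $b$ members of the closure. ∎

An assignment $\alpha$ of bits to at most $w$ variables is *$S$-safe* if $\mathrm{cl}(S\cup\alpha^{-1}(1))$ contains neither $(v_0,0)$ nor a zero of $\alpha$. Its *frontier* is the last vertex carrying a zero, or the root if there is none. We write $\mathrm{next}(\alpha)$ for the first corridor lying wholly after the frontier. The next two lemmas assume that it exists.

**Lemma 4.3.** *Let $S$ be sparse, let $\alpha$ be $S$-safe, and let $D\supseteq\mathrm{dom}(\alpha)$ have at most $w$ elements. Then $\alpha$ extends to an $S$-safe assignment on $D$ with no zero after $\mathrm{next}(\alpha)$.*

*Proof.* Choose in $\mathrm{next}(\alpha)$ a gap of $h$ consecutive vertices which avoids $D$. Give value 1 to the variables after the gap and to those in $\mathrm{cl}(S\cup\alpha^{-1}(1))$, and value 0 to the rest. By Lemma 4.2, no derivation crosses the gap. ∎

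Repeated use of Lemma 4.3 may advance the frontier by one corridor each time. If all the sets are known in advance, one corridor suffices for the whole sequence, however long it is.

**Lemma 4.4.** *Let $\alpha$ be $\emptyset$-safe, and let $D_0\supseteq\mathrm{dom}(\alpha),D_1,\dots,D_q$ be sets of at most $w$ variables. There are $\emptyset$-safe assignments $\alpha_i$ on $D_i$, with no zero after $\mathrm{next}(\alpha)$, such that $\alpha_0$ extends $\alpha$ and consecutive assignments agree on their common variables.*

*Proof.* Choose in $\mathrm{next}(\alpha)$ a gap of $h$ consecutive vertices which avoids $\mathrm{dom}(\alpha)$. A *visit* is a variable $u$ together with a maximal interval of times $i$ at which $u\in\mathrm{cl}(D_i)$. At most $w^2$ visits are present at any time.

Mark all visits of variables after the gap. Then repeatedly mark any visit of a variable $(v_t,j)$ which is present, at some time, together with marked visits of $(v_{t+1},j)$ and $(v_{t+1},j+1)$.

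Consider a marked visit of $(v_t,j)$ such that the $3^k$ vertices starting at $v_t$ lie in the gap. We claim that it belongs to a set of visits with three properties:

- the union of their intervals is an interval;
- their variables lie in the triangle $\{(v_{t+a},j+b)\mid 0\le b\le a<3^k\}$;
- some $k+1$ of them are present at the same time.

This is trivial for $k=0$. For $k>0$, put $d=3^{k-1}$. Following the reasons for the marks, we find three chains of overlapping visits which lead to marked visits of $(v_{t+2d},j)$, $(v_{t+2d},j+d)$ and $(v_{t+2d},j+2d)$. Induction gives three sets in disjoint triangles, each with a time at which $k$ of its visits are present.

Take the set whose time is the median. The other two sets, together with their chains, cover that time by a visit outside its triangle. So the union of all three sets and chains proves the claim.

With $k=w^2$, the claim shows that no visit on the first vertex of the gap is marked, and hence none before it. Let $Y$ be the closure of those ones of $\alpha$ which precede the gap. Put $\alpha_i(u)=1$ exactly if $u\in Y$ or the visit of $u$ at time $i$ is marked. The variables marked at time $i$ form a closed set which shares no vertex with $Y$. So its union with $Y$ is closed, and all the assertions follow. ∎

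## 5 Local Level Mappings

From now on, suppose that $Q$ satisfies the hypothesis of Theorem 3.4 but has size below $N^{2-\varepsilon}$. We first break $Q$ into binary gates.

Let $M^0=\mathrm{WF}(Q)$. Theorem 2.1 gives $\mathrm{WF}(Q[F])\subseteq M^0$ for all $F$, so the input only decides *whether* an atom is defined. In particular, the goal is true in $M^0$. For each non-input atom $A$ defined in $M^0$, write
$$
[A]=\bigvee_{c\text{ with body true in }M^0}\ \bigwedge_{L\in c}[L]
\qquad\text{or}\qquad
[A]=\bigwedge_{c}\ \bigvee_{L\in c\text{ false in }M^0}[L],
$$
according as $A$ is true or false in $M^0$. Here $c$ ranges over the clauses with head $A$, $L$ ranges over body literals, and $[\neg B]=[B]$.

Turn each formula into a tree of binary gates with top gate $[A]$, repeating a child where necessary. These are *t-gates* if $A$ is true in $M^0$, and *f-gates* otherwise. The remaining gates are the *leaves*, namely the inputs occurring in $Q$ and the constant *true*. The number $s$ of gates is linear in the size of $Q$. By the choice of $K$, for large $n$ we have
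$$s\le n^{2-1/K}.$$

Given $F$, call $[A]$ *active* if $A$ is defined in $M=\mathrm{WF}(Q[F])$, and evaluate the other gates accordingly. The displayed equations then hold.

**Lemma 5.1.** *For each $F$ there are mappings $l^+,l^-$ from gates to $\{0,\dots,5s^2,\infty\}$ satisfying (a) and (b). If $F$ is accepted, there is also such a mapping $\sigma$ satisfying (c).*

*(a) $l^+$ is finite exactly on active gates. An active non-leaf $g$ has $l^+(g)\ge l^+(g')$ for both children $g'$ if it is a conjunction, and for one child if it is a disjunction. For t-gates the inequalities are strict.*

*(b) $l^-$ is finite exactly on inactive gates. An inactive f-gate $g$ has $l^-(g)>l^-(g')$ for both children if it is a disjunction, and for one child if it is a conjunction.*

*(c) $\sigma([\mathit{goal}])$ is finite, and finite values of $\sigma$ are odd exactly on t-gates. Each non-leaf $g$ with finite $\sigma(g)$ either has $\sigma(g)\ge\sigma(g')$ for both children, or is a disjunction with an active child of smaller value.*

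In the last case of (c) we say that $g$ is *cut*.

*Proof.* (a) Take $l$ from Theorem 2.1, renumbered so that atoms with gates have values in $\{1,\dots,s\}$. Give active leaves the value 0, and each other active gate $[A]$ the value $2s\,l(A)$. At the remaining gates take maxima for conjunctions and minima for disjunctions, adding 1 at t-gates. Conditions (WFi) and (WFii) give the required inequalities at the top gates.

(b) Give inactive leaves and inactive t-gates the value 0. In round $k$, give the value $k$ to each new f-gate whose required children already have values.

Let $U$ be the set of atoms whose f-gate $[A]$ is inactive but never receives a value. Each clause of such an atom has a literal, false in $M^0$, whose gate has no value. This literal is false in $M$ or is an atom of $U$. So $U$ is unfounded with respect to $M$. Its atoms are undefined in $M$, so $U$ is empty. Hence all inactive gates receive values.

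(c) Take $l$ from Definition 3.1, renumbered in the same way. Give leaves the value 0. In the tree of $A\in\mathrm{dom}(l)$, certain gates receive the value $2(s\,l(A)+k)$, plus 1 for t-gates, as follows.

- Under (OSi), these are the gates of the chosen clause and the disjunctions above it. Here $k$ is the height of the gate in the tree.
- Under (OSii), they are the gates which combine the clauses, and the gates of clauses satisfying (OSiib). Here $k=s$.
- Any other clause in the tree under (OSii) satisfies (OSiia), so $A$ is false in $M^0$. For such a clause take the disjunctions above the witnessing literal, with $k$ their height.

All other gates receive $\infty$. Since $1\le k\le s$, and since passing between t-gates and f-gates requires a negation, (c) follows. ∎

The next lemma replaces levels by minima which depend on few sites. Assignments are now to sites, and sites outside $U$ are ignored.

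**Lemma 5.2.** *Let $|U|\le n^2$, and consider at most $n^3$ functions $f:\{0,1\}^U\to\{0,\dots,n^5,\infty\}$. There are a set $\Omega\subseteq\{0,1\}^U$ and sets $Z_f\subseteq U$ of polylogarithmic size with the following properties, for assignments $\alpha$ to at most $w$ sites.*

*(a) Some member of $\Omega$ agrees with $\alpha$.*

*(b) The value $t_f(\alpha)=\min\{f(y)\mid y\in\Omega\text{ agrees with }\alpha\}$ depends only on the restriction of $\alpha$ to $Z_f$.*

*Proof.* Put $\delta^{-1}=2^{w+1}n^3(n^5+2)(2n^2+1)^w$, and start with the whole cube. Whenever a set
$$\{y\in\Omega\mid y\text{ agrees with }\alpha,\ f(y)=k\}$$
is nonempty and has uniform measure at most $\delta$, delete it. Each triple $(f,\alpha,k)$ is used at most once. So the deleted measure is below $2^{-w}$, which proves (a).

The function $t_f$ is monotone under extension. Call $\alpha$ *critical* if all its proper restrictions have smaller value. Let $\rho=\lceil2^w\ln(1/\delta)\rceil=O(\log n)$.

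Suppose there are more than $j!(2\rho)^j$ critical assignments of some size $j\ge1$. Some total assignment agrees with more than $j!\rho^j$ of them, so $\rho$ of these form a sunflower with a kernel $\kappa$. The members of $\Omega$ which agree with $\kappa$ and attain $t_f(\kappa)$ have measure above $\delta$. But they agree with none of the $\rho$ assignments, so their measure is at most $(1-2^{-w})^\rho\le\delta$, a contradiction.

Let $Z_f$ be the union of the domains of the critical assignments. Every $\alpha$ has a critical restriction of the same value, so monotonicity gives (b). ∎

For each $\eta$, apply the lemma to the functions $l^+(g)$ and $\sigma(g)$ at the inputs $F^+(\eta,y)$. This gives $\Omega(\eta)$, minima $t^+_{g,\eta}$ and $t^\sigma_{g,\eta}$, and a set $Z_g(\eta)$ of inner sites which serves for both.

For each $\xi$, apply it to $l^-(g)$ at $F^-(\xi,z)$. This gives $\Omega(\xi)$, minima $t^-_{g,\xi}$, and sets $Z_g(\xi)$ of outer sites.

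Let $R$ be a polylogarithmic bound on the sizes of all the sets $Z_g$. Each minimum takes at most $(2R+1)^w$ values.

## 6 The Lower Bound

We first choose samples of schemes in general position. We then show that a walk through the gates, guided by one accepting scheme, makes little progress within the strata of another. Finally we force such walks to continue for ever.

### 6.1 Choosing the schemes

Choose an order of the rooms of $T_0$, and one site of each top variable, uniformly at random. Let $\Xi$ consist of $n^7$ independent random rejecting schemes which share these choices. Let $\mathcal H$ consist of $n^{10}$ independent random accepting schemes. Put $r=30\log_2n$. With probability tending to 1, the following holds.

**(R1)** For each lower gadget with $a\ge r$ rooms, a word of length at most $a^2/15$ contains as subsequences the room orders of fewer than $n^2$ members of $\Xi$. Also, any $K$ inner sites outside the top lie together in $\mu(\xi)$ for fewer than $n$ members $\xi$.

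Indeed, by Lemma 2.2 a given word fails with probability at most $(n^72^{-r})^{n^2}$, and there are at most $n^{n^2}$ words for each gadget. A given set of sites fails with probability at most $(n^7m^{-K})^n$.

We next attach to each gate $g$ a small set $J_g$ of sites, independent of $\mathcal H$. It will allow us to exchange the rejecting scheme while forgetting all sites outside $J_g$ and the top.

For each $g$ we grow a family of *labels*, which are assignments to sites outside the top. The empty assignment is a label. Each label $\gamma$ has a set $H(\gamma)$ of sites, initially $\mathrm{dom}(\gamma)$. If $|\gamma|<3K$, every extension of $\gamma$ by one site of $H(\gamma)$ is a label. The set $J_g$ is the union of the sets $H(\gamma)$.

We also maintain $\Xi^*\subseteq\Xi$, initially all of $\Xi$. The *class* of $(g,\gamma)$ consists of those $\xi\in\Xi^*$ for which:

- $\mu(\xi)\cap H(\gamma)$ is the set of inner sites of $\gamma$;
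- $t^-_{g,\xi}(\gamma)$ is finite;
- within each lower gadget, ordered by $\xi$, no zero of $\gamma$ lies in the closure of its ones.

The *obstacles* of a member $\xi$ are the sites of $\mu(\xi)\cup Z_g(\xi)$ outside $H(\gamma)$ and outside the top. A subfamily of the class is *spread* if it has at least $4n^4$ members and no site is an obstacle for more than a fraction $\theta=1/(16KR)$ of them.

While some nonempty class has no spread subfamily, we *treat* it as follows.

1. Pick a site which is an obstacle for more than a fraction $\theta$ of the remaining members, and set those members aside. Repeat until fewer than $4n^4$ remain.
2. Add the picked sites to $H(\gamma)$, and delete the remaining members from $\Xi^*$.
3. Delete from $\Xi^*$ every $\xi$ with $|\mu(\xi)\cap J_{g'}|\ge K$ for some gate $g'$.

A treatment adds $O(\theta^{-1}\log n)$ sites. Classes only shrink, and a member which survives a treatment in its class has gained a site of $Z_g(\xi)$ in $H(\gamma)$. So each class is treated at most $R+1$ times.

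It follows that the number of labels per gate is polylogarithmic, and that $|J_g|\le J$ for a polylogarithmic $J$ which does not depend on the random choices. Under (R1), at most $n^6(\log n)^{O(1)}$ members are deleted, so $\Xi^*\neq\emptyset$. We fix a spread subfamily of every class which is nonempty at the end.

Put $L=(2R+1)^w(R+J)$. For $\eta\in\mathcal H$ and a number $\lambda$, the *block* $B_\lambda$ is the set of gates $g$ such that $t^\sigma_{g,\eta}$ takes the value $\lambda$. Blocks with odd $\lambda$ consist of t-gates, and the others contain none. Their sizes sum to at most $sL$.

Partition the numbers with nonempty blocks into as few intervals as possible, called *groups*. Each group must either be *small*, with total block size at most $n/(2L)$, or consist of one *large* block exceeding this size. Two adjacent groups together exceed $n/(2L)$, so there are at most $1+4sL^2/n\le n$ groups.

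For a large odd block $B$, let $j(B)$ be the least $j$ with $2^j\ge r+60L^2|B|/n$. A lower gadget of this scale, with $a\ge2^j$ rooms, is *light* for $B$ if it meets $J_g$ for at most $a^2/(15L)$ gates $g\in B$. At most $15L^2|B|/4^j\le n/2^{j+2}$ gadgets of this scale are not light, which is at most half of them.

We also need certain words. Suppose we are given a family of corridors and a set $G$ of gates, each with a minimum $t_g$ and a set $X_g$ of sites. List all triples $(g,k,C)$, where $k$ is a finite value of $t_g$ and $C$ is a corridor of the family meeting $X_g$, in decreasing order of $k$. The resulting word of corridors is a *timetable*. In all cases below its length is at most $L|G|$.

**Lemma 6.1.** *The samples can be chosen so that (R1) and the following hold for all gates $g$, all $\xi\in\Xi$, and all distinct $\eta,\eta'\in\mathcal H$.*

**(R2)** *The sets $\mu(\xi)\cap Z_g(\eta)$ and $\mu(\eta)\cap(Z_g(\xi)\cup J_g)$ have fewer than $K$ elements. In each fixed spread family, less than an eighth of the members have an obstacle in $\mu(\eta)$.*

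**(R3)** *The variables with a site in $\mu(\eta)\cap\mu(\eta')$ form a sparse set on the route of $\xi$ and $\eta'$.*

**(R4)** *The order of the rooms of $T_0$ is not a subsequence of their timetable for all gates, formed with $t^\sigma_{g,\eta}$ and $Z_g(\eta)$.*

**(R5)** *The groups of $\eta$ relate to the order of $\eta'$ as follows.*

- *(a) For a small group, no $r$ consecutive posts all meet the union of the sets $Z_g(\xi)\cup J_g$ over its gates.*
- *(b) For a large even block $B$, no $r+\lceil15L|B|/n\rceil$ consecutive posts form a subsequence of the timetable of posts for $B$, formed with $t^-_{g,\xi}$ and $Z_g(\xi)\cup J_g$.*
- *(c) For a large odd block $B$, any $r$ consecutive slots of scale $j(B)$ include a light gadget.*

*Proof.* A random scheme contains $K$ given sites with probability at most $m^{-K}\le n^{-30}$. A union bound gives (R3) and the first part of (R2).

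For the second part of (R2), let $\mathcal D$ be spread. Call a member *hit* if it has an obstacle in $\mu(\eta)$. The outer obstacles of one member meet those of at most $R\theta|\mathcal D|$ members. So if an eighth of $\mathcal D$ is hit, there are at least $(|\mathcal D|/16)^K$ sequences of $K$ hit members with pairwise disjoint outer obstacles. The expected number of such sequences is at most $(|\mathcal D|R/m)^K$. The event therefore has probability at most $(16R/m)^K$, which again permits a union bound.

In (R4) and (R5), the words and sets are independent of the orders being tested, so Lemma 2.2 applies. For (R4), note that $sL\le(n-1)^2/15$. For (R5), there are at most $n^{29}$ choices of the three schemes, the group and the starting point. Each fails with probability at most $2^{-r}=n^{-30}$. ∎

### 6.2 Walking through the strata

Fix distinct $\eta,\eta'\in\mathcal H$, and let $S$ be the sparse set in (R3). The scheme $\eta$ supplies the blocks, while $\eta'$ guides the walk.

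Given $\xi\in\Xi^*$, call the sites in $\mu(\xi)\cup\mu(\eta)\cup\mu(\eta')$ *chosen*. Let $D_g$ be the set of chosen sites in $Z_g(\xi)\cup Z_g(\eta')\cup J_g$. Then $|D_g|<4K$.

A *state* is a triple $(g,\xi,\beta)$, with $\xi\in\Xi^*$ and $\beta$ an assignment on a subset of $D_g$, such that:

- $\beta$ is defined on all chosen sites in $Z_g(\xi)\cup Z_g(\eta')$, and has no zero in $\mu(\eta)$;
- its restriction to $\mu(\xi)\cup\mu(\eta')$, read as an assignment to variables, is $S$-safe on the route of $\xi$ and $\eta'$;
- $t^+_{g,\eta'}(\beta)$ and $t^-_{g,\xi}(\beta)$ are finite.

We abbreviate these two values to $t^+$ and $t^-$. Extending $\beta$ to further chosen sites changes neither of them. The state is *full* if $\mathrm{dom}(\beta)=D_g$. Its *progress* is the number of the last post reached by its frontier, or 0 if there is none.

**Lemma 6.2** (Step). *Let $(g,\xi,\beta)$ be a state with progress below $n$. Then $g$ is not a leaf, and there is a full state $(g',\xi,\beta')$ at a child of $g$, with no zero after $\mathrm{next}(\beta)$. In passing to it, $t^+$ does not increase. It decreases if $g$ is a t-gate, and $t^-$ decreases if $g$ is an f-gate.*

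*Moreover, if $g$ is a disjunction, then for both children $g''$, the minimum $t^-_{g'',\xi}$ is finite on the assignment of ones to $\mu(\eta)\cap Z_{g''}(\xi)$.*

*Proof.* Extend $\beta$ to $D_g$ and the corresponding sets of the children. If $g$ is an input, extend it instead to the sites in $\mu(\xi)\cup\mu(\eta')$ of the variables belonging to that input. Use Lemma 4.3 on $\mu(\xi)\cup\mu(\eta')$, and ones on $\mu(\eta)$. These prescriptions agree on $S$.

Take $y\in\Omega(\eta')$ and $z\in\Omega(\xi)$ which agree with the extension and attain $t^+$ and $t^-$. Then $g$ is active at $F^+(\eta',y)$ and inactive at $F^-(\xi,z)$, so it is not the constant. It is not an input by Lemma 4.1(b), because the extension is safe and has no zero at the end.

At a disjunction, pass to the child given by Lemma 5.1(a). At a conjunction, pass to an inactive child, given by Lemma 5.1(b) if $g$ is an f-gate. Restrict the extension to $D_{g'}$. Then $y$ and $z$ witness all the assertions. ∎

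Call $\xi$ *forbidden* if there are a large odd block $B$ and a gadget $T$, light for $B$, with the following property. The order of the rooms of $T$ under $\xi$ is a subsequence of their timetable for the gates $g\in B$ with $J_g$ meeting $T$, formed with $t^+_{g,\eta'}$ and $Z_g(\eta')\cup J_g$. By lightness and (R1), at most $n^4$ members of $\Xi$ are forbidden.

**Lemma 6.3** (Exchange). *For every full state $(g,\xi,\beta)$ there is a state $(g,\xi',\beta')$ such that:*

- *$\xi'$ is not forbidden;*
- *$\beta'$ is a restriction of $\beta$ to sites in $J_g$ or the top;*
- *$\mu(\xi')\cap Z_g(\eta)\subseteq\mu(\xi)$.*

*In particular, an exchange increases neither $t^+$ nor the progress.*

*Proof.* Start with the empty label $\gamma$. While $H(\gamma)$ contains a chosen site outside $\mathrm{dom}(\gamma)$, add that site with its value under $\beta$. Fewer than $3K$ sites of $J_g$ are chosen, so we stop at a label. The class of this label contains $\xi$, and hence has a spread subfamily.

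At most a quarter of that family is forbidden. At most a fraction $2R\theta\le1/8$ has an obstacle in $Z_g(\eta)\cup Z_g(\eta')$. By (R2), at most a quarter has one in $\mu(\eta)\cup\mu(\eta')$. Take a member $\xi'$ with none of these properties, and let $\beta'$ consist of $\gamma$ and the top part of $\beta$.

Only safety remains to be checked. By Lemma 4.2, an offending derivation would lie within $W$ consecutive vertices of the new route. These cannot lie inside one lower gadget, by the definition of the class. Otherwise they are also consecutive on the old route, since gadgets begin and end with corridors. This contradicts the safety of $\beta$. ∎

A *run* is a finite sequence of states joined by steps and exchanges. It starts with progress 0 and a scheme which is not forbidden. Each state carries a number $\lambda$ such that its gate lies in $B_\lambda$, and these numbers never increase.

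The moves obey the following rule. When the run enters a large odd block $B$ with progress $q$, its *target* is the first gadget light for $B$ in a slot after $q$, if there is one. Suppose that a step leads to a state carrying the number of such a block, and that $J_g$ misses the target. Then the next move is an exchange. In all other situations the next move is a step.

**Lemma 6.4.** *For large $n$, all states of a run have progress below $n$. Moreover, a run cannot be continued for ever with the same number $\lambda$.*

*Proof.* No step moves the frontier across a whole corridor. We bound the gain in progress from the first state in a group to the first state after it, or to the last state of the run.

(Case i) The group is small. No exchange occurs, so $\xi$ is fixed. Each post reached within the group contains a zero of some state, and hence meets $Z_g(\xi)\cup J_g$ for its gate. By (R5a), the gain is at most $r$.

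(Case ii) The group is a large even block $B$. Again $\xi$ is fixed, and now $t^-$ strictly decreases. So the posts reached form a subsequence of the timetable in (R5b). The gain is at most $r+\lceil15L|B|/n\rceil$.

(Case iii) The group is a large odd block $B$. Suppose that the frontier passes the target $T$ within the group. Consider the first state for which this happens, and the last earlier state with frontier before $T$.

No exchange occurs between these two states, since it would remove all zeros from $T$. So the intermediate states have the same $\xi$, their sets $J_g$ meet $T$, and their values $t^+$ strictly decrease. Their frontiers reach all rooms of $T$ in the order given by $\xi$. Hence $\xi$ is forbidden, a contradiction.

By (R5c), either the target or post $n$ occurs within $2^{j(B)+1}r$ slots. So the gain is at most $4r(r+60L^2|B|/n)+1$.

Summing over all groups bounds the progress by $(1+s/n)(\log n)^{O(1)}=o(n)$.

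For the last assertion, $t^-$ strictly decreases while $\lambda$ is constant and even. While $\lambda$ is constant and odd, $t^+$ never increases, and it decreases at least at every second move. ∎

### 6.3 Proof of Theorem 3.4

A *position* for $\eta\in\mathcal H$ is a triple $(g,\xi,\alpha)$, with $\xi\in\Xi^*$ and $\alpha$ an assignment on $\mu(\xi)\cap Z_g(\eta)$, such that:

- $\alpha$ has no zero after the last room of $T_0$, and its top part is $\emptyset$-safe;
- $t^+_{g,\eta}(\alpha)$ is finite;
- $t^-_{g,\xi}$ is finite on the assignment of ones to $\mu(\eta)\cap Z_g(\xi)$.

Its *type* is $(g,\xi,\mu(\eta)\cap Z_g(\xi))$. By (R2), there are at most $s\,n^7(R+1)^K<n^{10}$ types. Repeatedly discard from $\mathcal H$ any scheme which is the only remaining one with a position of some type. Some scheme $\eta$ survives, and we fix it.

Every position $(g,\xi,\alpha)$ for $\eta$ can *launch a run*. Take another surviving scheme $\eta'$ with a position $(g,\xi,\alpha')$ of the same type. Then $\alpha'$, together with ones on $\mu(\eta')\cap Z_g(\xi)$, gives a state. It is $S$-safe because the exit corridor of $T_0$ separates its zeros from all variables outside the top. Make this state full by Lemma 4.3, and apply Lemma 6.3. The result has progress 0 and starts a run.

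Alongside the run we maintain $\alpha$, as an assignment on $\mu(\xi)\cap Z_g(\eta)$ for the current gate and scheme. It always equals 1 outside the top, and its top part remains $\emptyset$-safe. The number carried by the current state is
$$\lambda=t^\sigma_{g,\eta}(\alpha).$$
At an exchange, including the initial one, we restrict $\alpha$ using the last property in Lemma 6.3. This preserves its top part and does not increase $\lambda$.

We begin at $[\mathit{goal}]$ with any $\xi\in\Xi^*$. Let $\alpha$ be obtained from the empty assignment by Lemma 4.3, so that it has no zero after the entry corridor of $T_0$. By Lemmas 4.1(a), 5.1 and 5.2(a), this is a position with finite $\lambda$. We launch a run and proceed in rounds.

Suppose a round starts with the frontier of $\alpha$ before the last room of $T_0$. First continue the run hypothetically, *as if $\lambda$ stayed constant*. By Lemmas 6.2 and 6.4, this continuation reaches a gate outside $B_\lambda$ after finitely many moves. It does not depend on any future values of $\alpha$.

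For each of its steps, take the top variables with a site in $\mu(\xi)\cap Z_{g'}(\eta)$, where $g'$ ranges over the current gate and its children. Each of these sets has fewer than $3K$ elements. Apply Lemma 4.4 to this sequence of sets and the top part of $\alpha$.

Now carry out the planned moves. At a step from $g$, extend $\alpha$ to the sites $\mu(\xi)\cap Z_{g'}(\eta)$ of both children. Use the assignment from Lemma 4.4 in the top, and ones elsewhere. Choose $y\in\Omega(\eta)$ which agrees with this extension and attains $\lambda$, and apply Lemma 5.1(c) at $F^+(\eta,y)$.

(Case i) The gate $g$ is cut. It is then a disjunction with an active child of smaller value. Restrict the extension to that child. By the last part of Lemma 6.2, we obtain a position for $\eta$ with smaller $\lambda$. We abandon the run, launch a new one from this position, and end the round.

(Case ii) The gate $g$ is not cut. Then neither child has a larger value. We take the planned step and restrict the extension to the new gate, so $\lambda$ does not increase.

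We also end the round as soon as a planned move lowers $\lambda$. This happens at the latest when the gate leaves $B_\lambda$. Thus every round strictly decreases $\lambda$, and leaves no zero after the corridor $\mathrm{next}(\alpha)$ determined at its start.

Since $\lambda$ cannot decrease for ever, some round ends with the frontier of $\alpha$ in the last room of $T_0$. No round moves this frontier across a whole room. Hence every room of $T_0$ contains a zero of $\alpha$ at the end of some round, in the order of the rooms and with strictly decreasing values of $t^\sigma_{g,\eta}(\alpha)$. Each of these zeros lies in the corresponding set $Z_g(\eta)$. So the order of the rooms is a subsequence of the timetable in (R4), a contradiction. ∎

Combining the theorem with Proposition 3.5 gives the following.

**Corollary 6.5.** *Consider rewriting a program with inputs, of size $N$, into one which accepts the same sets and is weakly stratified at each of them. The least exponent $c$ for which size $O(N^c)$ always suffices is $2$.*

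## 7 Related Work

The closest work is that of Hitzler and Wendt (2005), from whose conditions Definition 3.1 is derived. That paper and its continuation (Hitzler 2005) compare the models of a fixed program, and do not consider the size of rewritings. Modular stratification (Ross 1994) is another data-dependent notion. The dynamic stratification of Przymusinski (1989) exists for every program, but it corresponds to (WF) and does not order all remaining dependencies as (OSiib) does.

Kolaitis (1991) separated stratified Datalog from fixed-point logic on finite structures. This concerns one program working on all databases, and gives no bound for propositional rewritings. Lifschitz and Razborov (2006) obtained a conditional exponential lower bound for translating programs into propositional formulas, but without auxiliary atoms. Theorem 3.4 is unconditional and allows them.

An analogue of Proposition 3.5 is the quadratic translation of alternating Büchi automata into weak ones (Kupferman and Vardi 2001; see also Daviaud et al. 2019). The strata of a weak automaton are fixed in advance. We know of no published superlinear lower bound for rewritings whose strata may depend on the input.

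Several ingredients of the proof come from elsewhere.

- Walking through gates with one accepted and one rejected input is the method of Karchmer and Wigderson (1990).
- Replacing variables by copies, one of which is chosen, follows Raz and McKenzie (1999) and Garg et al. (2018).
- Lemma 5.2 adapts the sunflower argument of Razborov (1985) to levels. Sunflowers are used for related purposes by Lovett et al. (2022), and Cavalar and Oliveira (2025) discuss approximation methods for circuits with cycles.
- Eppstein (2023) used rearrangeable networks to defeat evaluation orders fixed in advance.
- The closure rules are those of the pebbling pyramids of Cook (1974). The three-branch argument in Lemma 4.4 is that of Parsons (1978) for searching trees.

The argument specific to input-dependent strata is the one in Section 6.3. A walk guided by a second accepted input is planned in advance, and this allows it to be kept within the strata of the first.

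## 8 Conclusions and Further Work

When inputs may be undefined, the difference between (WF) and weak stratification survives every rewriting of size $N^{2-\varepsilon}$ that preserves the well-founded truth of the goal. This holds even if undefined atoms may receive levels and the strata are chosen anew for each accepted input.

The proof uses undefined inputs throughout. It says nothing about rewritings which need only be correct on two-valued inputs, nor about the running time of general algorithms for the well-founded model. Its constants also grow very quickly as $\varepsilon$ decreases. It would be desirable to determine the worst-case size up to polylogarithmic factors.

Condition (OSiib) orders everything on which an atom still depends. One could ask only that the atoms of each unfounded set lie on no remaining cycle through negation, while allowing them to depend on such cycles. Our proof does not cover this weaker requirement, and we leave open whether it has the same cost.

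## References

- Apt, K. R., Blair, H. A., and Walker, A. 1988. Towards a theory of declarative knowledge. In *Foundations of Deductive Databases and Logic Programming*. Morgan Kaufmann.
- Beneš, V. E. 1964. Permutation groups, complexes, and rearrangeable connecting networks. *Bell System Technical Journal* 43.
- Cavalar, B. P. and Oliveira, I. C. 2025. Boolean circuit complexity and two-dimensional cover problems. arXiv:2503.14117.
- Cook, S. A. 1974. An observation on time-storage trade off. *Journal of Computer and System Sciences* 9.
- Daviaud, L., Jurdziński, M., and Lehtinen, K. 2019. Alternating weak automata from universal trees. arXiv:1903.12620.
- Eppstein, D. 2023. Lower bounds for non-adaptive shortest path relaxation. In *Proc. WADS*.
- Erdős, P. and Rado, R. 1960. Intersection theorems for systems of sets. *Journal of the London Mathematical Society* 35.
- Garg, A., Göös, M., Kamath, P., and Sokolov, D. 2018. Monotone circuit lower bounds from resolution. In *Proc. STOC*.
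- Hitzler, P. 2005. Towards a systematic account of different semantics for logic programs. arXiv:cs/0502088.
- Hitzler, P. and Wendt, M. 2005. A uniform approach to logic programming semantics. *Theory and Practice of Logic Programming* 5. arXiv:cs/0210027.
- Karchmer, M. and Wigderson, A. 1990. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics* 3.
- Kolaitis, P. G. 1991. The expressive power of stratified logic programs. *Information and Computation* 90.
- Kupferman, O. and Vardi, M. Y. 2001. Weak alternating automata are not that weak. *ACM Transactions on Computational Logic* 2.
- Leighton, F. T. 1992. *Introduction to Parallel Algorithms and Architectures*. Morgan Kaufmann.
- Lifschitz, V. and Razborov, A. 2006. Why are there so many loop formulas? *ACM Transactions on Computational Logic* 7.
- Lovett, S., Meka, R., Mertz, I., Pitassi, T., and Zhang, J. 2022. Lifting with sunflowers. In *Proc. ITCS*.
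- Parsons, T. D. 1978. Pursuit-evasion in a graph. In *Theory and Applications of Graphs*. Springer.
- Przymusinska, H. and Przymusinski, T. C. 1990. Weakly stratified logic programs. *Fundamenta Informaticae* 13.
- Przymusinski, T. C. 1989. Every logic program has a natural stratification and an iterated least fixed point model. In *Proc. PODS*.
- Raz, R. and McKenzie, P. 1999. Separation of the monotone NC hierarchy. *Combinatorica* 19.
- Razborov, A. A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Mathematics Doklady* 31.
- Ross, K. A. 1994. Modular stratification and magic sets for Datalog programs with negation. *Journal of the ACM* 41.
- Van Gelder, A. 1993. The alternating fixpoint of logic programs with negation. *Journal of Computer and System Sciences* 47.
- Van Gelder, A., Ross, K. A., and Schlipf, J. S. 1991. The well-founded semantics for general logic programs. *Journal of the ACM* 38.
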